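# Composition of Weak Information Flows in Linear Gaussian Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether bounds on information flow in control systems survive composition. Following Weerakkody, Sinopoli, Kar and Datta, an attack is $\epsilon$-weak if, under every control policy, it creates at most $\epsilon$ of Kullback–Leibler (KL) divergence per time step at the sensor outputs. We consider several adversaries in one linear Gaussian plant over a finite horizon. They may be nonlinear and adaptive, their private randomness is independent, and their reactions reach the outputs with at least one step of delay. We prove a dichotomy which is decided by a rank test. If the defender can imitate each adversary in the view of every other one, then adversaries that are $\epsilon_i$-weak alone are $(\sum_i\sqrt{\epsilon_i})^2$-weak together. Otherwise, provided each adversary can affect the outputs and the horizon exceeds twice the state dimension, two arbitrarily small flows can combine into an arbitrarily large one. We also show that the delay assumption cannot be dropped. For one adversary without delay, we obtain a substitute bound when its partner reads no signals and can be imitated.

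## I. Introduction

Cyber physical systems are assembled from sensors and actuators of many origins, and more than one of them may be compromised. An operator would like to examine each component separately and draw a conclusion about the whole. This reasoning is unsafe if malicious behavior can be divided into parts which look harmless in isolation. In software security, McCullough [3] showed that noninterference properties need not survive interconnection, and proved a "hook-up" theorem for a stronger property.

Weerakkody, Sinopoli, Kar and Datta [1] carried noninterference over to control systems. They measure the information flow from an attacker by the KL divergence between attacked and normal outputs. They call the flow $\mathcal M$ conditional $\epsilon$-weak if it is at most $\epsilon$ for the model $\mathcal M$, whichever policy the defender uses. Such a bound limits detectability. For actuator attacks, Bai, Pasqualetti and Gupta [2] show that it also limits damage. Both papers treat a single adversary.

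In this article, we ask when attackers that are weak separately remain weak together. The KL divergence has no triangle inequality, the attacked outputs need not be Gaussian, and the attackers can signal to one another through the plant. Nevertheless, the question has an exact answer for attackers with independent randomness and one step of delay. The answer depends on whether the defender can reproduce the effect of one attacker on the sensors that another reads, using only inputs that the latter cannot read. We call this *imitation*.

First, in Section V, we show that imitation makes the square root of the information flow subadditive, with no dependence on the plant or the horizon. As a consequence, $N$ very weak attackers cannot use the plant to synchronize. To leading order, the power of their combined residue bias grows at most as $N$, whereas a shared secret can give $N^2$.

Next, in Section VI, we show that no finite bound holds without imitation, once the horizon exceeds twice the state dimension and the listening attacker can affect the outputs. If the filter is stable and stationary and imitation fails even with preview, a sinusoid and a linear filter already give a counterexample.

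Finally, in Section VII, we let one attacker alter a measurement as a function of its current value. Subadditivity then fails by a factor that grows with the horizon. We recover a sharp bound when the second attacker reads nothing, can be imitated, and is attenuated.

The closest composition results that we know concern confidentiality. They cover the leakage of composed channels [4] and the concurrent use of differentially private mechanisms [5]. In [5], the mechanisms cannot observe one another and their outputs are seen separately. Here the attackers observe one another and their effects add under the same noise. A relaxed triangle inequality for the KL divergence is known when all three laws are Gaussian [6]. For deterministic open loop injections, subadditivity is immediate from the quadratic formula in [1, Sec. VI]. None of these results covers adaptive randomized attackers in a shared plant.

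We borrow several ideas. Absorbing the other parties into the environment is the method of universal composability [7]. We use the relation between mutual information and estimation error [8], in a manner similar to the proof of the entropy power inequality in [9]. We also use exact model matching [10], parity relations [11], and reverse hypercontractivity [12]. Dividing an attack into a trigger and a payload is a familiar device, and [13] gives a recent example of split attacks on software agents.

The remainder of the paper is organized as follows. Sections II and III describe the system and the attackers. Section IV states the dichotomy, and Sections V and VI prove its two halves. Section VII treats attacks without delay, and Section VIII concludes.

## II. System Model

We consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$ and $y_k\in\mathbb R^m$, up to time $T$. The vectors $x_0\sim\mathcal N(\hat x_{0|-1},P_{0|-1})$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are independent, and $R\succ0$. These parameters form the model $\mathcal M$, which all parties know. A signal without a time index denotes its stacked trajectory.

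**Definition 1.** A *policy* $\mathcal U$ is a sequence of measurable functions $u_k=\mathcal U_k(y_{0:k},u_{0:k-1})$.

Let $K_k$ be the Kalman gain and $\mathcal P_k=CP_{k|k-1}C^\top+R$ the innovation covariance. The normalized residue $z_k$ is given by
$$z_k=\mathcal P_k^{-1/2}(y_k-C\hat x_{k|k-1}),\qquad \hat x_{k+1|k}=A\hat x_{k|k-1}+Bu_k+AK_k\mathcal P_k^{1/2}z_k. \tag{2}$$

We use two standard facts [1, Sec. V and App. I].

1. For a fixed policy, $y_{0:k}$ and $z_{0:k}$ determine each other.
2. In normal operation, $z$ equals a standard Gaussian vector $\nu$. This vector is a function of $(x_0,w,v)$ which does not depend on the policy.

We call the filter *stable and stationary* if $P_{k|k-1}$ is constant and $A-AKC$ is Schur stable. This is assumed only where stated.

Several examples use the *scalar plant* $A=0$, $B=C=1$, $Q=R=P_{0|-1}=1/2$, $\hat x_{0|-1}=0$. Its residue is $z_k=y_k-u_{k-1}$, with $u_{-1}=0$.

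## III. Attack Model

We now place $N\ge2$ attackers in the plant:
$$x_{k+1}=Ax_k+Bu_k+\sum_iB^iu^i_k+w_k,\qquad y_k=Cx_k+\sum_iD^id^i_k+v_k. \tag{3}$$

Attacker $i$ reads a subset $S_iy_k$ of the sensors and a subset of the entries of $u_k$. Here $S_i$ consists of rows of the identity. We let $J_i$ consist of the columns of the identity for the inputs that attacker $i$ *cannot* read. Either matrix may be empty.

Attacker $i$ also holds a private random seed $s^i$, with values in a standard Borel space. The seeds are independent of one another and of $(x_0,w,v)$. We write $s^{-i}$ for all seeds but $s^i$. Seeds allow us to include randomized attacks such as those of [2].

**Definition 2.** A strategy of attacker $i$ is *delayed* if $d_0^i=0$ and the action $a_k^i=(u_k^i,d_{k+1}^i)$ is a measurable function of $s^i$, $S_iy_{0:k}$, and the readable entries of $u_{0:k}$.

This definition places no restriction on the timing of actuator attacks. For sensor attacks, it requires $d_k^i$ to be chosen before $y_k$ is seen. All strategies are delayed until Section VII. The attackers may design their strategies jointly in advance.

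Define the strictly proper transfer matrices
$$G=C(\lambda I-A)^{-1}B,\qquad G_i=\begin{bmatrix}C(\lambda I-A)^{-1}B^i&\lambda^{-1}D^i\end{bmatrix}.$$
They act on signals from zero initial conditions. If $y^0$ is the response to $(x_0,w,v)$, then
$$y=y^0+Gu+\sum_iG_ia^i. \tag{4}$$

Subtracting (2) from (3) gives, on every sample path,
$$z=\nu+\Delta,\qquad \Delta=\sum_i\Delta^i. \tag{5}$$
The residue bias $\Delta^i$ is obtained from $e_0^i=0$ and
$$e^i_{k+1}=(A-AK_kC)e^i_k+B^iu^i_k-AK_kD^id^i_k,\qquad \Delta^i_k=\mathcal P_k^{-1/2}(Ce^i_k+D^id^i_k).$$

Thus $\Delta_k^i$ is linear in $a^i_{0:k-1}$, and $\Delta^i=0$ exactly when $G_ia^i=0$ over the horizon. For a fixed policy and a delayed strategy, $\Delta^i_k$ is a function of $(s^i,z_{0:k-1})$.

## IV. Information Flows from Several Adversaries

For a random vector $X$, let $\mathrm{KL}(X)$ denote the divergence of its law from the standard Gaussian law. Let $\mathrm{KL}(X\mid W)$ denote the divergence of its conditional law given $W$, averaged over $W$.

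**Definition 3** [1]. The *information flow* $IF_T(\mathcal U)$ is the KL divergence of the attacked law of $y_{0:T}$ from its normal law under the same policy, divided by $T+1$. An attack generates an $\mathcal M$ conditional $\epsilon$-weak information flow if $IF_T(\mathcal U)\le\epsilon$ for every $\mathcal U$. We then call it *$\epsilon$-weak*.

We write $IF_T$ for the flow when all attackers act, and $IF^i_T$ for the flow when attacker $i$ acts alone. Since outputs and residues determine each other,
$$IF_T=\frac{\mathrm{KL}(z)}{T+1}. \tag{6}$$

If no seeds are used, then $z_k$ given $z_{0:k-1}$ has law $\mathcal N(\Delta_k,I)$, and the chain rule gives
$$IF_T=\frac{\mathbb E\|\Delta\|^2}{2(T+1)}. \tag{7}$$
With seeds, the flow can be much smaller than the right side of (7).

We now introduce the condition which governs composition.

**Definition 4.** The defender can *imitate $j$ to $i$* if there is a proper rational matrix $F_{ij}$, not necessarily stable, such that
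$$S_iGJ_iF_{ij}=S_iG_j. \tag{8}$$

This is an exact model matching problem [10], and it has a finite test. Let $\mathcal T_i$ be the block Toeplitz matrix mapping $\tilde u_{0:n}$ to $(S_iGJ_i\tilde u)_{1:n+1}$. Let $\mathcal G_{ij}$ map $a^j_0$ to $(S_iG_ja^j)_{1:n+1}$ when all later actions are zero.

**Lemma 5.** The defender can imitate $j$ to $i$ if and only if
$$\operatorname{rank}\begin{bmatrix}\mathcal T_i&\mathcal G_{ij}\end{bmatrix}=\operatorname{rank}\mathcal T_i.$$

*Proof.* See Appendix I. ∎

We can now state the main result.

**Theorem 6.** Suppose $T\ge2n+1$ and $G_i\ne0$ for every $i$. For delayed strategies with independent seeds, the following are equivalent.

1. The defender can imitate $j$ to $i$ for all $i\neq j$.
2. Whenever each attacker $i$ is $\epsilon_i$-weak alone, the joint attack is $\big(\sum_i\sqrt{\epsilon_i}\big)^2$-weak.
3. There exist $\epsilon>0$ and $\Lambda<\infty$ such that, whenever each attacker is $\epsilon$-weak alone, the joint attack is $\Lambda$-weak.

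*Proof.* Theorem 9 below shows that 1 implies 2. Clearly 2 implies 3. If 1 fails for a pair $(i,j)$, then Theorem 12 below, with the remaining attackers silent, shows that 3 fails. ∎

An attacker with $G_i=0$ never changes the outputs and can be removed from the list. Imitation of $j$ to $i$ is possible in each of the following cases:

- Attacker $i$ reads no sensors.
- Attacker $j$ only corrupts control inputs which $i$ cannot read.
- The matrix $S_iCBJ_i$ has full row rank.

It is impossible if $i$ reads every input and some sensor which $j$ can affect.

As an example, consider a vehicle with velocity and position as states,
$$A=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad B=\begin{bmatrix}1\\1/2\end{bmatrix},\qquad C=I.$$
Attacker 1 corrupts the actuator, attacker 2 corrupts the position sensor, and neither reads the input. If both read only the position, then $S_iCBJ_i=1/2$ and their flows compose.

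Now let attacker 1 read the velocity as well. It can form the change in position over one step, minus the average of the two velocities. No control input affects this quantity, but attacker 2 does. Hence no composition bound exists.

## V. Composable Adversarial Behavior

In this section we prove that imitation is sufficient. Fix a policy, let all attackers act, and define
$$z^i=\nu+\Delta^i.$$
Note that $\Delta^i$ includes the reactions of attacker $i$ to the others. We first show that the defender could provoke the same reactions with the others absent.

**Lemma 7.** Suppose the defender can imitate every $j\ne i$ to $i$. For each policy $\mathcal U$ and each value $\sigma$ of $s^{-i}$, there is a policy $\mathcal U^{i,\sigma}$ such that
$$\mathrm{KL}(z^i\mid s^{-i})=(T+1)\,\mathbb E_\sigma\, IF_T^i(\mathcal U^{i,\sigma}),$$
where $\mathbb E_\sigma$ averages over the law of $s^{-i}$.

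*Proof.* Consider the plant with only attacker $i$ present, and call its input and output $u'$ and $y'$. The policy $\mathcal U^{i,\sigma}$ maintains internal signals $y$, $u$ and $a^j$ for $j\neq i$. On receiving $y'_k$, it forms
$$y_k=y'_k+\sum_{j\ne i}\big((G_j-GJ_iF_{ij})a^j\big)_k. \tag{9}$$
This requires only $a^j_{0:k-1}$, because the transfer matrices in (9) are strictly proper.

It then computes $u_k=\mathcal U_k(y_{0:k},u_{0:k-1})$. It computes each $a_k^j$ by running the strategy of $j$ on the internal signals with seed $\sigma^j$. Finally, it applies
$$u'_k=u_k+J_i\sum_{j\ne i}(F_{ij}a^j)_k. \tag{10}$$
For fixed $\sigma$, this is a policy in the sense of Definition 1.

Compare this experiment with the joint attack under $\mathcal U$, using the same $(x_0,w,v,s^i)$ and $s^{-i}=\sigma$. Suppose the internal signals and the actions of $i$ agree with those of the joint attack before time $k$. Substituting (10) into $y'=y^0+Gu'+G_ia^i$ shows that (9) equals (4) at time $k$. Hence $y_k$, $u_k$ and $a^j_k$ for $j\ne i$ agree.

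By (8) and (9), $S_iy'_k=S_iy_k$. By (10), $u'_k$ and $u_k$ agree in every entry that $i$ reads. Therefore $a_k^i$ agrees as well, which completes the induction.

By (5), the residue computed from $(u',y')$ is $\nu+\Delta^i=z^i$. Since $(x_0,w,v,s^i)$ is independent of $s^{-i}$, its law is the conditional law of $z^i$ given $s^{-i}=\sigma$. The result follows from (6). ∎

We next compare $z$ with the vectors $z^i$. Let $Z$ be standard Gaussian and independent of $(V,W)$, where $\mathbb E\|V\|^2<\infty$. The identity of Guo, Shamai and Verdú [8], applied conditionally on $W$, states that
$$I(V;Z+cV\mid W)=\frac12\int_0^{c^2}\mathbb E\big\|V-\mathbb E[V\mid W,Z+\sqrt tV]\big\|^2dt,\qquad c\geq 0.$$
Moreover, $\mathrm{KL}(Z+cV\mid W)=\frac{c^2}{2}\mathbb E\|V\|^2-I(V;Z+cV\mid W)$. By orthogonality of the estimation error,
$$\mathrm{KL}(Z+cV\mid W)=\frac12\int_0^{c^2}\mathbb E\big\|\mathbb E[V\mid W,Z+\sqrt tV]\big\|^2dt. \tag{11}$$
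Thus the divergence is the energy of the part of the bias which can be estimated.

**Lemma 8.** For delayed strategies and any policy,
$$\sqrt{\mathrm{KL}(z)}\le\sum_i\sqrt{\mathrm{KL}(z^i\mid s^{-i})}.$$

*Proof.* We may assume that the right side is finite. By convexity, each $\mathrm{KL}(z^i)$ is finite. A law with finite divergence from a Gaussian has finite second moment, so $\Delta^i=z^i-\nu$ is square integrable.

For $0\le t\le1$, define
$$\mathcal F_{k,t}=\sigma\big(z_{0:k-1},\ \nu_k+\sqrt t\,\Delta_k\big),\qquad \mathcal F^i_{k,t}=\sigma\big(s^{-i},\ z_{0:k-1},\ \nu_k+\sqrt t\,\Delta^i_k\big),$$
and let
$$f(k,t)=\big\|\mathbb E[\Delta_k\mid\mathcal F_{k,t}]\big\|_{L^2},\qquad f_i(k,t)=\big\|\mathbb E[\Delta^i_k\mid\mathcal F^i_{k,t}]\big\|_{L^2}.$$
The vector $\nu_k$ is independent of $(s^1,\dots,s^N,z_{0:k-1})$. The chain rule and (11) therefore give
$$\mathrm{KL}(z)=\frac12\sum_{k=0}^T\int_0^1f(k,t)^2dt. \tag{12}$$

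For $j\ne i$, the bias $\Delta_k^j$ is a function of $(s^{-i},z_{0:k-1})$. The recursion $z_k=z_k^i+\sum_{j\ne i}\Delta^j_k$ then shows that, given $s^{-i}$, the sequences $z_{0:k-1}$ and $z^i_{0:k-1}$ determine each other. Applying the chain rule and (11) again, we obtain
$$\mathrm{KL}(z^i\mid s^{-i})=\frac12\sum_{k=0}^T\int_0^1f_i(k,t)^2dt. \tag{13}$$

The same observation about $\Delta^j_k$ shows that $\mathcal F_{k,t}\subseteq\mathcal F^i_{k,t}$. Since conditional expectation is a contraction in $L^2$,
$$f(k,t)\le\sum_i\big\|\mathbb E[\Delta^i_k\mid\mathcal F_{k,t}]\big\|_{L^2}\le\sum_if_i(k,t).$$
Minkowski's inequality in $(k,t)$, together with (12) and (13), completes the proof. ∎

**Theorem 9.** Suppose the defender can imitate $j$ to $i$ for all $i\ne j$. For every horizon, every policy, and all delayed strategies with independent seeds,
$$\sqrt{IF_T(\mathcal U)}\le\sum_i\sqrt{\mathbb E_\sigma\, IF_T^i(\mathcal U^{i,\sigma})}. \tag{14}$$
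In particular, attackers that are $\epsilon_i$-weak alone are $(\sum_i\sqrt{\epsilon_i})^2$-weak together.

*Proof.* Combine (6) with Lemmas 7 and 8. ∎

By (7), equality holds when the attackers inject positive multiples of one deterministic sequence into a common channel.

It matters that the individual bounds hold for every policy. Bounds under the single policy $u=0$ do not compose when $S_iG_j\ne0$ and $G_i\neq0$, as Theorem 12 shows on setting $B=0$.

Theorem 9 also has a consequence for active detection. A strong flow from the group can always be traced to one member tested alone.

**Corollary 10.** Under the assumptions of Theorem 9, suppose a policy elicits a flow of at least $\epsilon$ from the joint attack. Then some policy elicits a flow of at least $\epsilon/N^2$ from one attacker acting alone.

*Proof.* One of the expectations in (14) is at least $\epsilon/N^2$, and so is its integrand for some $\sigma$. ∎

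We next consider the bias power $\Pi=\mathbb E\|\Delta\|^2/(T+1)$. For actuator attacks, this is the increase in the weighted estimation error studied in [2].

**Corollary 11.** Under the assumptions of Theorem 9, if each attacker is $\epsilon$-weak alone, then under every policy
$$\Pi\le2N\sqrt{m\epsilon}+2N^2\epsilon.$$

*Proof.* We use the maximum entropy argument of [2, Lemma 4]. Since $\nu_k$ is independent of $\Delta_k$, we have $\mathbb E\|z\|^2=(T+1)(m+\Pi)$. Hence $IF_T\ge\frac m2\varphi(\Pi/m)$, where $\varphi(c)=c-\log(1+c)$.

The inequality $e^{\sqrt{2x}}\ge1+\sqrt{2x}+x$ gives $\varphi(\sqrt{2x}+x)\ge x$. As $\varphi$ is increasing on $[0,\infty)$,
$$\Pi\le2\sqrt{m\,IF_T}+2\,IF_T. \tag{15}$$
Finally, $IF_T\le N^2\epsilon$ by Theorem 9. ∎

The leading term is sharp. In the scalar plant, let each attacker inject independent white noise of variance $c$ into the actuator. As $T\to\infty$ and then $c\to0$, we have $\epsilon\sim c^2/4$ and $\Pi\sim Nc\sim2N\sqrt\epsilon$.

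If the attackers instead shared a seed and injected the same noise, we would have $\Pi\sim2N^2\sqrt\epsilon$ and $IF_T\sim N^4\epsilon$. Independence of the seeds is therefore essential. On a Gaussian multiple access channel, independent transmitters can use feedback to correlate their signals [14]. Corollary 11 shows that weak attackers who can be imitated gain nothing in this way at leading order.

## VI. Failure of Composition

If imitation fails, attacker $j$ can send attacker $i$ a signal which the defender cannot forge. Attacker $i$ can use this signal as a trigger. We call a deterministic sequence of actions of $i$ which vanishes before time $n+1$ a *payload*.

**Theorem 12.** Suppose the defender cannot imitate $j$ to $i$, where $j\neq i$, $G_i\ne0$ and $T\ge2n+1$.

1. For every $\epsilon>0$ and $\Lambda<\infty$, there are delayed strategies of $i$ and $j$, using no seeds, which are $\epsilon$-weak alone and have joint flow at least $\Lambda$ under every policy.
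2. Suppose also that the filter is stable and stationary. For each $T$, take any payload whose residue bias has squared norm at most $e^{\sqrt T}$. There are delayed strategies which are $O(T^{-1/3})$-weak alone, and which together execute this payload with probability at least $1-e^{-T^{2/3}/2}$ under every policy.

*Proof.* By Lemma 5, there is a vector $h$ with $h^\top\mathcal T_i=0$ and $h^\top\mathcal G_{ij}\ne0$. Since $R\succ0$, we can scale $h$ so that
$$\zeta=h^\top\big(S_i(y^0-\mathbb Ey^0)\big)_{1:n+1}\sim\mathcal N(0,1).$$
Choose $\alpha$ with $h^\top\mathcal G_{ij}\alpha=1$, and let $\mu,\theta>0$.

Attacker $j$ plays $a_0^j=\mu\alpha$ and nothing afterwards. Attacker $i$ is silent before time $n+1$. At that time it takes $(S_iy)_{1:n+1}$, subtracts the mean free response and the response to the readable inputs, and multiplies by $h^\top$. It executes the payload if the result exceeds $\theta$, and otherwise remains silent.

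Because $h^\top\mathcal T_i=0$, the unreadable inputs cancel on every sample path. Under every policy, the result is therefore $\zeta$ if $j$ is absent and $\zeta+\mu$ if $j$ is present.

Let $\Delta^{\rm pay}$ be the residue bias of the payload, and let $\bar\Phi$ be the standard Gaussian tail function. By (7),
$$IF_T^j=\frac{\|\Delta^j\|^2}{2(T+1)},\qquad IF_T^i=\frac{\bar\Phi(\theta)\,\|\Delta^{\rm pay}\|^2}{2(T+1)}.$$
By (7) and the triangle inequality in $L^2$,
$$\sqrt{IF_T}\ge\sqrt{\frac{\bar\Phi(\theta-\mu)}{\bar\Phi(\theta)}\,IF_T^i}-\sqrt{IF_T^j}. \tag{16}$$

For part 1, fix $\mu>0$ so small that $IF^j_T\le\epsilon$. One of the first $n$ Markov parameters of $G_i$ is nonzero, and $T\ge2n+1$. Hence there is a payload with $\Delta^{\rm pay}\ne0$. For each $\theta$, scale it so that $IF_T^i=\epsilon$. The ratio of tails in (16) tends to infinity with $\theta$.

For part 2, take $\theta=T^{1/3}$ and $\mu=2\theta$. Stability gives $\|\Delta^j\|^2=O(\mu^2)$ uniformly in $T$, so $IF_T^j=O(T^{-1/3})$. Also, $IF_T^i\le e^{\sqrt T-T^{2/3}/2}$. In the joint attack, the payload is executed with probability $1-\bar\Phi(\theta)\ge 1-e^{-T^{2/3}/2}$. ∎

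This construction uses a threshold and acts at the start of the horizon. Neither feature is needed when imitation would fail even with advance knowledge of the actions of $j$.

**Theorem 13.** Suppose the filter is stable and stationary, $j\neq i$, $G_i\ne0$, and (8) has no rational solution, proper or not. Let $\epsilon>0$ and $\Lambda<\infty$. Then $j$ can inject a sinusoid, and $i$ can apply a linear time invariant filter to its centered observations, so that each is $\epsilon$-weak alone for every $T$, while
$$\liminf_{T\to\infty}IF_T\ge\Lambda$$
under every policy.

*Proof.* See Appendix II. ∎

## VII. Adversaries Without Delay

We call attacker 1 *instantaneous* if, for every $k\ge0$, the injection $d^1_k$ may also depend on the current reading $S_1(y_k-D^1d^1_k)$. This is permitted in [1]. It is needed for a replay attack, which must cancel the true measurement.

We call an attacker *blind* if its strategy is delayed and it reads no signals. We first show that a single instantaneous attacker breaks Theorem 9, even up to a constant factor.

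**Theorem 14.** Consider the scalar plant, and suppose $\eta=\sqrt{2\log T}\ge4$. Let $\epsilon=\eta/(T+1)$. There are an instantaneous attacker and a blind attacker such that (8) is solvable in both directions, each is $\epsilon$-weak alone, and under the policy $u=0$
$$IF_T\ge\Big(\tfrac18(2\log T)^{1/4}-1\Big)\epsilon.$$

*Proof.* See Appendix III. ∎

In this example, the blind attacker injects a spike at the limit of detectability, and the instantaneous attacker enlarges it. Any fixed attenuation of the blind attacker restores a bound that is uniform in $T$.

**Theorem 15.** Let $N=2$, with independent seeds. Suppose attacker 1 is instantaneous and $\epsilon_1$-weak, attacker 2 is blind and $\epsilon_2$-weak, and the defender can imitate 2 to 1. If the actions of attacker 2 are multiplied by $\rho\in(0,1)$, then under every policy
$$IF_T\le\frac{\epsilon_1}{1-\rho^2}+\epsilon_2. \tag{17}$$

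*Proof.* Let $V$ be the residue bias of attacker 2 before attenuation, which is a function of $s^2$. Then $z=z^1+\rho V$.

The proof of Lemma 7 applies with $i=1$. Indeed, the current reading of attacker 1 is the same in both experiments by (8), and hence so is $d_k^1$. With $Z$ an independent standard Gaussian vector, we thus have
$$\mathrm{KL}(z^1\mid s^2)\le(T+1)\epsilon_1,\qquad \mathrm{KL}(Z+V)\le(T+1)\epsilon_2.$$

We use two known results. The first is the Donsker–Varadhan formula
$$\mathrm{KL}(X)=\sup_f\big\{\mathbb Ef(X)-\log\mathbb Ee^{f(Z)}\big\}, \tag{18}$$
where $f$ ranges over bounded measurable functions.

For the second, set $\beta=1-\rho^2$ and $\mathsf T_\rho F(x)=\mathbb EF(\rho x+\sqrt\beta Z)$. Borell's reverse hypercontractive inequality [12], with exponents $\beta$ and $0$, states that for bounded measurable $f$
$$\beta^{-1}\log\mathbb Ee^{\beta f(Z)}\le\mathbb E\log(\mathsf T_\rho e^f)(Z). \tag{19}$$
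The dual form of (19) is an entropic Talagrand inequality [15].

Fix a bounded $f$ and let $g=\log\mathsf T_\rho e^f$. Apply (18) conditionally on $s^2$ to the function $\beta f(\cdot+\rho V)$, and then apply (19) to $f(\cdot+\rho V)$. This gives
$$\mathbb Ef(z)\le\beta^{-1}\mathrm{KL}(z^1\mid s^2)+\mathbb Eg(Z+V).$$
By (18), and because $\mathsf T_\rho$ preserves Gaussian expectations,
$$\mathbb Eg(Z+V)\le\mathrm{KL}(Z+V)+\log\mathbb Ee^{g(Z)}=\mathrm{KL}(Z+V)+\log\mathbb Ee^{f(Z)}.$$
Combining the two bounds and taking the supremum over $f$ proves (17). ∎

Equality holds in (17) for deterministic biases in a common direction with $\sqrt{\epsilon_2/\epsilon_1}=\rho/(1-\rho^2)$. The theorem also implies that vanishing flows compose without attenuation.

**Corollary 16.** For the attackers of Theorem 15 without attenuation, under every policy
$$IF_T\le\epsilon_1+\epsilon_2+2\sqrt{\epsilon_1\big(\sqrt{m\epsilon_2}+\epsilon_2\big)}.$$

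*Proof.* Let $\Pi_2=\mathbb E\|V\|^2/(T+1)$ and $\kappa>0$. By (11), attacker 2 amplified by $\sqrt{1+\kappa}$ is $(\epsilon_2+\kappa\Pi_2/2)$-weak. Apply Theorem 15 to the amplified attacker with $\rho^2=1/(1+\kappa)$. We obtain
$$IF_T\le\epsilon_1+\epsilon_2+\epsilon_1/\kappa+\kappa\Pi_2/2.$$
Take the infimum over $\kappa$, and bound $\Pi_2$ by (15). ∎

## VIII. Conclusion

In this article, we determined when weak information flows compose in a linear Gaussian system, for delayed attackers with independent seeds. If the defender can imitate each attacker to every other, the square roots of their flows are subadditive. If not, and the attackers can affect the outputs, no finite bound holds once $T\ge 2n+1$. The condition depends only on the dynamics and on who can read and write each channel, so it can be checked at design time.

Two limitations remain. First, the policies in Lemma 7 may use large inputs, as the definition of a weak flow allows, and we have not treated defenders with input constraints. Second, our results without delay concern one instantaneous attacker and a blind partner. A characterization for several instantaneous attackers is open.

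## Appendix I. Proof of Lemma 5

If (8) holds, the impulse response of $F_{ij}\alpha$ is an input $\tilde u$ with $\mathcal T_i\tilde u_{0:n}=\mathcal G_{ij}\alpha$. Hence the ranks agree.

For the converse, write $\hat B=BJ_i$ and $\hat C=S_iC$. Let $\mathcal W_t$ be the subspace of states from which the next $t$ outputs of $(A,\hat B,\hat C)$ can be made zero. Then $\mathcal W_0=\mathbb R^n$ and
$$\mathcal W_{t+1}=\{x:\ Ax+\hat B\tilde u\in\mathcal W_t\cap\ker\hat C\text{ for some }\tilde u\}.$$
These subspaces decrease, and they remain constant once two consecutive ones agree. Hence $\mathcal W_n=\mathcal W_{n+1}$, and we call this subspace $\mathcal W$. Choosing inputs on a basis of $\mathcal W$ gives a matrix $L$ with
$$(A+\hat BL)\mathcal W\subseteq\mathcal W\cap\ker\hat C.$$

Suppose the ranks agree. For each impulse $\alpha=(\alpha^u,\alpha^d)$, some $\tilde u_{0:n}$ reproduces its effect on the readings at times $1,\dots,n+1$. We can choose $\tilde u_0=H\alpha$ linearly in $\alpha$. The difference of the two states at time 1 then satisfies
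$$\hat BH\alpha-B^j\alpha^u\in\mathcal W,\qquad \hat C(\hat BH\alpha-B^j\alpha^u)=S_iD^j\alpha^d.$$

For an arbitrary sequence $a^j$, let $\xi_0=0$ and
$$\tilde u_k=L\xi_k+Ha^j_k,\qquad \xi_{k+1}=A\xi_k+\hat B\tilde u_k-B^ju^j_k.$$
By induction, $\xi_k\in\mathcal W$ and $\hat C\xi_{k+1}=S_iD^jd^j_{k+1}$ for all $k$. The latter identity says that $S_iGJ_i\tilde u=S_iG_ja^j$. The proper transfer matrix from $a^j$ to $\tilde u$ therefore solves (8). ∎

## Appendix II. Proof of Theorem 13

Since (8) has no rational solution, there is a rational row vector $q$ with $qS_iGJ_i=0$ and $qS_iG_j\ne0$. After multiplication by a scalar rational function, both $q$ and $qS_iC(\lambda I-A)^{-1}$ are polynomials in $\lambda^{-1}$.

Attacker $i$ subtracts from its readings the mean free response and the responses to its own actions and to the readable inputs. It filters the remainder by $q$. Under every policy, it obtains
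$$r=\zeta+qS_iG_ja^j,\qquad \zeta=qS_i(y^0-\mathbb Ey^0).$$
The process $\zeta$ is a finite moving average of $w$ and $v$, plus a centered term in $x_0$ at finitely many times. Hence there is a constant $\kappa$, independent of $T$, such that for all coefficients $c_k$
$$\mathbb E\Big(\sum_kc_k\zeta_k\Big)^2\le\kappa\sum_kc_k^2. \tag{20}$$

Let $H_i$ and $H_j$ be the stable transfer matrices from actions to residue biases, and note that $H_i\neq0$. Choose real vectors $\alpha,\alpha'$ and a frequency $\omega\in(0,\pi)$ at which $H_i\alpha$ and $qS_iG_j\alpha'$ are both nonzero. For $\mu>0$ and an integer $\ell$, let
$$a^j_k=\mu\alpha'\cos\omega k,\qquad a^i=\mu\,\alpha\,\psi_\ell\, r,\qquad \psi_\ell(\lambda)=\ell^{-1/2}\sum_{l=0}^{\ell-1}\cos(\omega l)\lambda^{-l}.$$

When $i$ acts alone, (20) gives $\mathbb E\|a_k^i\|^2\le\kappa\mu^2\|\alpha\|^2$. By (7) and stability, both individual flows are at most a constant times $\mu^2$, uniformly in $T$, $\ell$ and the policy. Fix $\mu$ so that both are at most $\epsilon$.

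In the joint attack, $\mathbb E\Delta$ is the response of the stable system
$$\Gamma_\ell=H_j\alpha'+\mu\,(H_i\alpha)\,\psi_\ell\,(qS_iG_j\alpha')$$
to the input $\mu\cos\omega k$. By (7) and Jensen's inequality,
$$\liminf_{T\to\infty}IF_T\ge\frac{\mu^2}4\big\|\Gamma_\ell(e^{\mathrm i\omega})\big\|^2.$$
Since $\psi_\ell(e^{\mathrm i\omega})=\sqrt\ell/2+O(\ell^{-1/2})$, the right side exceeds $\Lambda$ for large $\ell$. ∎

## Appendix III. Proof of Theorem 14

Let $b=\sqrt\eta$ and $g(y)=b\min\{\max\{y-\eta,0\},1\}$. Attacker 1 reads the sensor but not the input. At the first time its reading $y$ exceeds $\eta$, it adds $g(y)$ to the sensor. It does nothing at other times.

Attacker 2 draws $\tau$ uniformly from $\{1,\dots,T\}$ and adds $\eta$ to the actuator at time $\tau-1$. It reads nothing and acts through an input which attacker 1 cannot read. Hence (8) has proper solutions in both directions.

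*Attacker 1 alone.* Fix any policy. Let $\chi_k$ indicate that no reading exceeded $\eta$ before time $k$. Then
$$z_k=\nu_k+\chi_k\,g(u_{k-1}+\nu_k).$$
The map $y\mapsto y+g(y)$ is an increasing piecewise linear bijection, so $\chi_k$ and $u_{k-1}$ are functions of $z_{0:k-1}$. Write $g_k$ and $g'_k$ for the values of $g$ and $g'$ at $u_{k-1}+\nu_k$. The chain rule, a change of variables, and Gaussian integration by parts give
$$\mathrm{KL}(z)=\sum_k\mathbb E\,\chi_k\Big[\nu_kg_k+\tfrac12g_k^2-\log(1+g'_k)\Big]\le\mathbb E\sum_k\chi_k\Big[g'_k+\tfrac12g_k^2\Big].$$
Almost surely, at most one term of the last sum is nonzero. Therefore $\mathrm{KL}(z)\le b+b^2/2\le\eta$.

*Attacker 2 alone.* Under every policy, the likelihood ratio of $z$ is $T^{-1}\sum_{k=1}^Te^{\eta z_k-\eta^2/2}$. Since $T=e^{\eta^2/2}$, the term $k=\tau$ contributes $e^{\eta\nu_\tau}$. Given $(\tau,\nu_\tau)$, the other terms have total mean at most one. By Jensen's inequality,
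$$\mathrm{KL}(z)\le\mathbb E\log(1+e^{\eta\nu_\tau})\le\log2+\eta/\sqrt{2\pi}\le\eta.$$

*Both attackers.* Let $u=0$, and let $E$ be the event $\max_{1\le k\le T}z_k\ge\eta+b$. In normal operation,
$$\Pr(E)\le Te^{-(\eta+b)^2/2}\le e^{-\eta b}.$$

Under attack, $E$ occurs whenever $\nu_\tau\ge1$ and $\nu_k\le\eta$ for all $k\ne\tau$. Since $T\bar\Phi(\eta)\le1/(\eta\sqrt{2\pi})\le0.1$, this has probability at least $0.9\,\bar\Phi(1)>1/8$. Data processing applied to the indicator of $E$ gives
$$\mathrm{KL}(z)\ge\frac{\eta b}8-\log2\ge\Big(\frac{\sqrt\eta}8-1\Big)\eta.$$
Dividing the three bounds by $T+1$ completes the proof. ∎
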